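\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loc}{\operatorname{Loc}}
\newcommand{\Glob}{\operatorname{Glob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nash Equilibrium in Random Graphical Games:\\ Polynomial Time at Constant Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Approximating a Nash equilibrium of a polymatrix game is PPAD-hard, but the problem becomes easier when the interaction graph is random. For $L$-smooth games with $N$ players and $k$ actions, Yau (2021) finds an $\epsilon$-approximate equilibrium in time $(Nk)^{O(\kappa^4\ln k)}$ on random graphs of average degree $d=k^8\kappa^8\ln^3N$, where $\kappa=L/\epsilon$. We give two deterministic algorithms that run in time a fixed polynomial in $N$ and need only a degree independent of $N$. The first finds a \emph{pure} $\epsilon$-equilibrium in time $N^{O(1)}k^{O(\kappa^2\ln(k\kappa))}$ once $d=\widetilde\Omega(k\kappa^5)$. This matches the time for a single two-player game and is essentially optimal under standard conjectures. The second runs in time $f(k,\kappa)N^{O(1)}$ once $d=\Omega(\kappa^2\ln k)$. For $k\ge\kappa$ its output is pure as well, and this degree is within a constant factor of the degree needed for pure $\epsilon$-equilibria to exist. Our main idea is to learn a dense model of the game from the failures of the model's own equilibria. The analysis uses local-to-global correlation inequalities that are proved by counting and involve no eigenvalues.
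\end{abstract}

\section{Introduction}

Nash's theorem guarantees an equilibrium in every finite game, but it gives no efficient way to find one. For two players the cost of approximation is now well understood. Lipton, Markakis and Mehta \cite{LMM} find an $\epsilon$-equilibrium of a $k\times k$ game in time $k^{O(\epsilon^{-2}\ln k)}$, and the conditional lower bounds of Rubinstein \cite{Rub16} and Golowich \cite{Gol} nearly match this.

With many players, one must first choose a compact description of the game. In a \emph{polymatrix game} the players are the vertices of a graph, each edge carries a two-player game, and a player collects the sum of her payoffs on the incident edges. Here even a constant approximation is PPAD-hard \cite{Rub15}. It remains so when each player has only a small influence on any other \cite{GK}.

Yau \cite{Yau} showed that the situation changes when influences are small and the graph is random, even if the payoffs are worst case. His algorithm rounds a semidefinite hierarchy. The exponent of $N$ in its running time grows with both $k$ and $1/\epsilon$, and the average degree must grow with $N$. This leaves the following question.

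\begin{center}
\emph{Is a smooth game on a random graph any harder than one two-player game,\\ even when the average degree does not grow with the number of players?}
\end{center}

We show that it is not, as soon as the degree is nearly linear in $k$. We also show that for fixed $k$ and $\epsilon$ the problem stays in polynomial time down to degree logarithmic in $k$. The reason is that a game on a random graph behaves, for most players, like some game on the complete graph. Such a dense game can be solved by sampling. We never need to find a dense game that is accurate at every strategy profile. It only has to be accurate at one of its own equilibria, and this can be checked directly.

\section{Preliminaries}

\paragraph{Notation.} There are $N$ players, each with action set $[k]$, where $k\ge2$. The graph $G$ is drawn from $G(N,d/N)$. Its edge set $E$ is viewed as a set of ordered pairs, containing both orientations of each edge. A \emph{profile} $x=(x_1,\dots,x_N)$ consists of a probability vector $x_i\in\R^k$ for each player. It is \emph{pure} if each $x_i$ is a standard basis vector $e_p$. For a matrix $X$, $\|X\|_1$ is the sum of the absolute values of its entries. We write $a_+=\max(a,0)$. Inputs are rational, and running times suppress a fixed polynomial in the bit length of the input numbers.

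\begin{definition}[Smooth Polymatrix Game]
A polymatrix game on $G$ has a matrix $f_{ij}\in\R^{k\times k}$ for every $(i,j)\in E$. The payoff vector of player $i$ is $U_i(x)=\sum_{j:(i,j)\in E}f_{ij}x_j$, and her payoff is $x_i^\top U_i(x)$. The game is \emph{$L$-smooth} if all entries of all $f_{ij}$ lie in $[-L/d,L/d]$.
\end{definition}

This is the smoothness condition of \cite{Yau}. That paper also rescales total payoffs to $[0,1]$, which we allow but do not require.

\begin{definition}[Approximate Equilibrium]
A profile $x$ is an \emph{$\epsilon$-Nash equilibrium} if $x_i^\top U_i(x)\ge\max_pU_i(x)_p-\epsilon$ for all $i$. A probability vector is a \emph{$\gamma$-response} to $u\in\R^k$ if every $p$ in its support has $u_p\ge\max_qu_q-\gamma$. The profile is an \emph{$\epsilon$-well-supported equilibrium} if each $x_i$ is an $\epsilon$-response to $U_i(x)$.
\end{definition}

An $\epsilon$-well-supported equilibrium is an $\epsilon$-Nash equilibrium. We often use that a $\gamma$-response to $u$ is a $(\gamma+2\|u-u'\|_\infty)$-response to $u'$.

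\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\kappa=L/\epsilon\ge1$ and $C\kappa^2\ln k\le d\le N$. With probability at least $1-e^{-N/2}-N^{-d/(C\kappa)}$ over $G\sim G(N,d/N)$, the following hold simultaneously for all $L$-smooth $k$-action games on $G$.
\begin{enumerate}
\item If $d\ge Ck\kappa^5\ln(k\kappa)$, a deterministic algorithm finds a pure $\epsilon$-Nash equilibrium in time
\[N^{O(1)}\cdot k^{O(\kappa^2\ln(k\kappa))}.\]
\item With no further condition on $d$, a deterministic algorithm finds an $\epsilon$-well-supported equilibrium in time $N^{O(1)}\cdot\exp(\exp(O(k^2\kappa^4)))$. If $d\ge C\kappa^2\ln(k\kappa)$, the equilibrium is pure.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Average degree & Time & Equilibrium\\
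\hline
Yau \cite{Yau} & $k^8\kappa^8\ln^3N$ & $(Nk)^{O(\kappa^4\ln k)}$ & mixed\\
Part 1 & $Ck\kappa^5\ln(k\kappa)$ & $N^{O(1)}k^{O(\kappa^2\ln(k\kappa))}$ & pure\\
Part 2 & $C\kappa^2\ln(k\kappa)$ & $N^{O(1)}f(k,\kappa)$ & pure\\
Part 2 & $C\kappa^2\ln k$ & $N^{O(1)}f(k,\kappa)$ & well-supported\\
\hline
\end{tabular}
\end{center}

Part 1 alone improves the degree, the running time and the solution concept of \cite{Yau}. For constant $\kappa$ its running time is polynomial for all $k\le\exp(O(\sqrt{\ln N}))$.

Appendix~\ref{app:opt} shows that each part is tight in one respect. The exponent in Part 1 is essentially optimal under the conjectures used for two-player games. For large $k$ and $\kappa$, pure $\epsilon$-equilibria can fail to exist at degree $c\kappa^2\ln k$, where $c>0$ is a constant. We do not know whether the time of Part 1 can be achieved at the degree of Part 2. Our algorithms do not optimize social welfare.

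\section{Related Work}

The closest work is \cite{Yau}, and we know of no later improvement of its main theorem. On general graphs there are constant-error algorithms \cite{DFSS} and explicit hardness constants \cite{DFHM}. Quasipolynomial schemes exist for trees and bounded treewidth \cite{BLP,DFS}. For 2-CSPs, algorithms on expanding graphs use spectral arguments to pass from local to global structure \cite{BRS,AHRS}.

We borrow several ideas. Dense models originate with Green, Tao and Ziegler. Their construction by duality and boosting is due to \cite{RTTV,TTV}; see also \cite{VZ}. Our update rule is online gradient descent \cite{Zin}, and refining a surrogate game at its own equilibrium recalls the double oracle method \cite{MGB}. Dense instances are solved by exhaustive sampling, as in \cite{AKK,LMM,AIM}. Our counting argument is in the spirit of entropy inequalities for random regular graphs \cite{BS}, and the labels in Section~\ref{sec:labels} are inspired by two-party independence testing \cite{AMN}. Purification by sampling is from \cite{AS}, with a derandomized version in \cite{GK}. Our last step adapts the best response pursuit of \cite{Yau} to constant degree. The new ingredients are the two transfer inequalities, their use for learning a game at its equilibria, and the cascade of Section~\ref{sec:cascade}.

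\section{Dense Models for Nash Equilibrium}

\paragraph{Normalization.} Let $R$ be the least integer for which $\eta:=16^{-R}\le1/(600\kappa)$. Then $\eta=\Theta(1/\kappa)$. By taking $C$ large, we may assume in the proof of Theorem~\ref{thm:main} that
\begin{equation}\label{eq:d}
N\ge d\ge1000\,\eta^{-2}\ln k.
\end{equation}
Call a vertex \emph{heavy} if its degree exceeds $2d$, and let $E_0\subseteq E$ consist of the edges with no heavy endpoint. Put $F_{ij}=(d/L)f_{ij}$, whose entries lie in $[-1,1]$. For $z\in(\R^k)^N$ define
\[(Az)_i=\frac1d\sum_{j:(i,j)\in E_0}F_{ij}z_j .\]
On $(\R^k)^N$ we use the normalized quantities
\[\ip yu=\frac1N\sum_iy_i^\top u_i,\qquad |z|=\frac1N\sum_i\|z_i\|_1,\qquad \|u\|=\frac1N\sum_i\|u_i\|_\infty .\]
The \emph{support} of $z$ is the set of players with $z_i\ne0$.

\paragraph{Models and Tests.} A \emph{$\Lambda$-model} $M$ has a matrix $M_{ij}\in[-\Lambda,\Lambda]^{k\times k}$ for every pair $(i,j)\in[N]^2$. It acts by $(Mz)_i=\frac1N\sum_jM_{ij}z_j$. Note that
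\begin{equation}\label{eq:norms}
\|Az\|\le2|z|,\qquad \max_i\|(Mz)_i\|_\infty\le\Lambda|z|.
\end{equation}
A \emph{test} is a vector $y\in\{0,\pm e_1,\dots,\pm e_k\}^N$. Thus $|y|$ is the fraction of players in its support.

Ideally we would find a model with $\ip y{(A-M)z}$ small for all tests $y,z$. Even checking this is a constraint satisfaction problem on $G$. We will instead correct $M$ whenever we happen to meet a violated pair of tests. The following property of the graph bounds the number of corrections.

\paragraph{Local and Global Correlation.} For $g\in\R^{N\times N}$ let
\[\Loc(g)=\frac1{dN}\sum_{(i,j)\in E_0}g_{ij},\qquad\Glob(g)=\frac1{N^2}\sum_{i,j}g_{ij}.\]

\begin{definition}[Transfer]
The graph has \emph{$(\alpha,\beta,\Lambda,\delta)$-transfer} if the following holds for $T=\lceil\Lambda^2k^2/\delta^2\rceil$. For every sequence of tests $(y^t,z^t)_{t\in[T]}$ with $|y^t|\le\alpha$ and $|z^t|\le\beta$, the correlations
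\[K_{ij}=\frac1T\sum_{t=1}^Ty_i^t(z_j^t)^\top,\qquad c_{ij}=\|K_{ij}\|_1\]
satisfy $\Loc(c)\le\Lambda\Glob(c)+\delta$.
\end{definition}

The definition does not mention payoffs. This is why our results hold for all games on $G$ at once.

\paragraph{Learning a Model.} The \emph{learner} with parameters $(\alpha,\beta,\Lambda,\delta)$ starts from $M=0$. A \emph{counterexample} is a pair of tests with $|y|\le\alpha$, $|z|\le\beta$ and $\ip y{(A-M)z}>2\delta$. On receiving one, the learner adds $\delta y_iz_j^\top$ to every $M_{ij}$ and clips all entries to $[-\Lambda,\Lambda]$.

\begin{lemma}[Learning]\label{lem:learn}
If $G$ has $(\alpha,\beta,\Lambda,\delta)$-transfer, the learner receives fewer than $T$ counterexamples, however they are chosen.
\end{lemma}
\begin{proof}
Suppose it receives $(y^t,z^t)$ while holding the model $M^{(t)}$, for $t=1,\dots,T$. Define a $\Lambda$-model entrywise by $M^*_{ij}=\Lambda\operatorname{sign}(K_{ij})$. By transfer,
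\[\frac1T\sum_t\ip{y^t}{Az^t}\le\Loc(c)\le\Lambda\Glob(c)+\delta=\frac1T\sum_t\ip{y^t}{M^*z^t}+\delta .\]
Hence $\sum_t\ip{y^t}{(M^*-M^{(t)})z^t}>T\delta$. The potential $N^{-2}\sum_{i,j}\|M_{ij}-M^*_{ij}\|_F^2$ is initially at most $\Lambda^2k^2$. Clipping cannot increase it, so step $t$ increases it by at most $\delta^2-2\delta\ip{y^t}{(M^*-M^{(t)})z^t}$. After $T$ steps it is less than $\Lambda^2k^2-T\delta^2\le0$, which is impossible.
\end{proof}

Counterexamples come from vectors on which the model is wrong for many players.

\begin{lemma}\label{lem:extract}
Let $\Delta\in(\R^k)^N$ have $\|\Delta_j\|_1\le b$ for all $j$. Suppose that $\|((A-M)\Delta)_i\|_\infty>\tau$ for all $i$ in a nonempty set $S$. In polynomial time one can find a test $y$ with support $S$ and a test $z$ with the same support as $\Delta$ such that $\ip y{(A-M)z}>\tau|S|/(bN)$.
\end{lemma}
\begin{proof}
For $i\in S$, let $y_i$ select a largest coordinate of $((A-M)\Delta)_i$ in absolute value, with its sign. Write the linear form $z\mapsto\ip y{(A-M)z}$ as $\sum_jh_j^\top z_j$. Its value at $\Delta$ exceeds $\tau|S|/N$. For $j$ in the support of $\Delta$, choose $z_j=\pm e_q$ with $h_j^\top z_j=\|h_j\|_\infty\ge h_j^\top\Delta_j/b$.
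\end{proof}

\section{Equilibrium Algorithms}

Both algorithms have two phases. The first learns models until it finds a profile that satisfies most players. The second repairs the remaining players. This section states the guarantees and deduces the main theorem.

\begin{definition}
A profile $x$ is a \emph{rough equilibrium} if $x_i$ is a $300\eta$-response to $(Ax)_i$ for all but $2\eta N$ players.
\end{definition}

Random graphs have two kinds of transfer. At degree nearly linear in $k$ we can take $\Lambda=2$. At logarithmic degree $\Lambda$ is large, but it is independent of $N$.

\begin{lemma}[Bounded Transfer]\label{lem:t1}
There is an absolute constant $C_1$ such that, if $d\ge C_1k\eta^{-5}\ln(k/\eta)$, then $G$ has $(\eta,1,2,\eta^2)$-transfer with probability at least $1-e^{-N}$.
\end{lemma}

\begin{lemma}[Multiscale Transfer]\label{lem:t2}
Let $\Lambda_0=3^{13k^2/\eta^3}$. For each $\alpha\in[\eta,1]$, $G$ has $(\alpha,\alpha,\Lambda_0,\eta\alpha^{5/4})$-transfer with probability at least $1-2e^{-N}$.
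\end{lemma}

Each kind of transfer gives an algorithm.

\begin{lemma}[Solve and Test]\label{lem:a1}
If $G$ has $(\eta,1,2,\eta^2)$-transfer, a rough equilibrium can be found deterministically in time $N^{O(1)}k^{O(\eta^{-2}\ln(k/\eta))}$.
\end{lemma}

\begin{lemma}[Cascade]\label{lem:a2}
If $G$ has $(\alpha,\alpha,\Lambda_0,\eta\alpha^{5/4})$-transfer for $\alpha=1,16^{-1},\dots,16^{-R}$, a rough equilibrium can be found deterministically in time $N^{O(1)}\exp(\exp(O(k^2/\eta^4)))$.
\end{lemma}

The second phase is common to both.

\begin{lemma}[Repair]\label{lem:repair}
With probability at least $1-e^{-N}-N^{-\eta d}$ over $G$, a deterministic polynomial-time algorithm turns any rough equilibrium of any $L$-smooth game on $G$ into an $\epsilon$-well-supported equilibrium. If $d\ge32\eta^{-2}\ln(2k/\eta)$, the output is pure.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemmas~\ref{lem:t1}, \ref{lem:a1} and~\ref{lem:repair}. Part 2 follows from Lemma~\ref{lem:t2} at $R+1$ scales together with Lemmas~\ref{lem:a2} and~\ref{lem:repair}. Since $\eta=\Theta(1/\kappa)$, the degree conditions of the lemmas hold when $C$ is large. The total failure probability is at most $(2R+4)e^{-N}+N^{-\eta d}$. By \eqref{eq:d} we have $N\ge256^R$, so this is at most $e^{-N/2}+N^{-d/(C\kappa)}$.
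\end{proof}

\section{Transfer from Local to Global Correlation}

Both transfer lemmas rest on the following union bound.

\begin{lemma}[Counting]\label{lem:count}
Let $\mathcal G$ be a finite family of nonnegative $N\times N$ matrices, fixed independently of $G$. With probability at least $1-e^{-N}$, every $g\in\mathcal G$ satisfies
\[\Loc(g)\le\frac1{dN}\sum_{(i,j)\in E}g_{ij}\le\frac1{N^2}\sum_{i,j}(e^{g_{ij}}-1)+\frac2d\Big(\frac{\ln|\mathcal G|}N+1\Big).\]
\end{lemma}
\begin{proof}
Let $X=\frac12\sum_{(i,j)\in E}g_{ij}$. Independence of the edges and convexity of the exponential give
\[\E e^X\le\exp\Big(\frac dN\sum_{i<j}\big(e^{(g_{ij}+g_{ji})/2}-1\big)\Big)\le\exp\Big(\frac d{2N}\sum_{i,j}(e^{g_{ij}}-1)\Big).\]
By Markov's inequality, $X$ exceeds the last exponent by $\ln|\mathcal G|+N$ with probability at most $e^{-N}/|\mathcal G|$. Take a union bound and multiply by $2/(dN)$.
\end{proof}

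There are too many correlation matrices $c$ to apply this lemma to them directly. We therefore estimate $c$ by a random matrix $g$ that always belongs to a small fixed family. Below, $G$ is fixed and satisfies the conclusion of Lemma~\ref{lem:count} for that family, and expectations are over $g$ alone.

\subsection{Degree nearly linear in $k$}\label{sec:labels}

Estimating all of $K_{ij}$ takes about $k^2$ samples. To estimate its norm we look at one random entry, for which each endpoint needs to record only about $k$ samples.

\begin{proof}[Proof of Lemma~\ref{lem:t1}]
Here $T=4k^2/\eta^4$. Put $n=256k/\eta^3$.

\emph{The family.} A \emph{label} is either empty or a multiset of $n$ indices from $[T]$, with a sign attached to each distinct index. There are at most $(3T)^n$ labels. Give every player a row label and a column label, and define $g_{ij}$ as follows. Take the multiset intersection of the indices in the row label of $i$ and the column label of $j$. Average the product of the two signs over this intersection, and take the absolute value. If the intersection is empty, let $g_{ij}=0$.

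At most $(3T)^{2nN}$ matrices arise in this way. Their entries lie in $[0,1]$, where $e^a-1\le2a$. By Lemma~\ref{lem:count}, with probability at least $1-e^{-N}$ all of them satisfy
\begin{equation}\label{eq:g1}
\Loc(g)\le2\Glob(g)+\frac{4n\ln(3T)+2}d\le2\Glob(g)+\frac{\eta^2}2,
\end{equation}
provided $C_1$ is large enough.

\emph{The random labels.} Fix a sequence of tests with $|y^t|\le\eta$. Draw $t_0,t_1,t_2,\dots$ independently and uniformly from $[T]$. If $y_i^{t_0}=0$, the row label of $i$ is empty. Otherwise let $P_i=\{t:y_i^t=\pm y_i^{t_0}\}$. The row label consists of the first $n$ terms of $t_1,t_2,\dots$ that lie in $P_i$, where $t$ carries the sign of the nonzero entry of $y_i^t$. Column labels are defined in the same way from $Q_j=\{t:z_j^t=\pm z_j^{t_0}\}$.

\emph{Accuracy.} Fix $i,j$. Partition the indices at which both $y_i^t$ and $z_j^t$ are nonzero into the cells $\{t:y_i^t=\pm e_p,\ z_j^t=\pm e_q\}$. For a nonempty cell $Z$, let $b_Z$ be the absolute value of the average sign product on $Z$. Then
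\[c_{ij}=\sum_Z\frac{|Z|}Tb_Z.\]
If $t_0$ lies in no cell, then $g_{ij}=0$. Otherwise condition on $t_0$. It lies in the cell $Z=P\cap Q$, where $P=P_i$ and $Q=Q_j$ depend only on $Z$.

Among the terms of $t_1,t_2,\dots$ that lie in $Z$, the row label contains the first $m_1\sim\mathrm{Bin}(n,|Z|/|P|)$, and the column label contains the first $m_2\sim\mathrm{Bin}(n,|Z|/|Q|)$. No index outside $Z$ lies in both labels. So the intersection consists of the first $m=\min(m_1,m_2)$ terms in $Z$.

Now condition also on which terms lie in $P$ and which lie in $Q$. This determines $m$, and it leaves the terms in $Z$ independent and uniform on $Z$. The conditional mean of $|g_{ij}-b_Z|$ is therefore at most $\min(1,m^{-1/2})\le\sqrt{2/(m+1)}$. We have $\frac1{m+1}\le\frac1{m_1+1}+\frac1{m_2+1}$ and $\E[1/(\mathrm{Bin}(n,a)+1)]\le1/(na)$. Jensen's inequality gives
\[\E\big[\,|g_{ij}-b_Z|\ \big|\ t_0\big]\le\sqrt{\frac{2(|P|+|Q|)}{n|Z|}}.\]

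Let $\omega_i$ be the fraction of indices $t$ with $y_i^t\ne0$. Then $\sum_Z|Z|\le\omega_iT$. Each set $P$ or $Q$ contains at most $k$ cells, so $\sum_Z(|P|+|Q|)\le2kT$. By Cauchy--Schwarz,
\[|\E g_{ij}-c_{ij}|\le\sum_Z\frac{|Z|}T\sqrt{\frac{2(|P|+|Q|)}{n|Z|}}\le2\sqrt{\frac{k\omega_i}n}.\]

\emph{Conclusion.} The average of the $\omega_i$ is at most $\eta$. By concavity, the last bound averages over $i$ to at most $2\sqrt{k\eta/n}=\eta^2/8$. Degrees in $E_0$ are at most $2d$, so
\[\Loc(c)\le\E\Loc(g)+\eta^2/4,\qquad\E\Glob(g)\le\Glob(c)+\eta^2/8.\]
Taking expectations in \eqref{eq:g1} gives $\Loc(c)\le2\Glob(c)+\eta^2$.
\end{proof}

\subsection{Degree logarithmic in $k$}

We now take many more samples. A sample costs only $O(\ln k)$ bits per player, while it gives evidence of correlation on every edge. The $k^2$ unknown signs of $K_{ij}$ are paid for once, and this cost is spread over all the samples.

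\begin{proof}[Proof of Lemma~\ref{lem:t2}]
Put
\[\delta=\eta\alpha^{5/4},\qquad\theta=\frac{\eta\alpha^{-3/4}}{12}\le\frac1{12},\qquad n=\Big\lceil\frac{12k^2}{\theta\delta}\Big\rceil.\]
All tests in this proof have support of size at most $\alpha N$. Their number is at most $(2ek/\alpha)^{\alpha N}\le\exp(6N\sqrt\alpha\ln k)$.

\emph{The families.} The first family contains, for each pair of tests, the matrix $I_{ij}=\mathbf 1[y_i\ne0,\ z_j\ne0]$. Lemma~\ref{lem:count}, \eqref{eq:d} and $\alpha\ge\eta$ give
\begin{equation}\label{eq:I}
\Loc(I)\le2\alpha^2+\frac{24\ln k+2}d\le3\alpha^2 .
\end{equation}
The second family has a matrix for each list of $n$ pairs of tests $(\bar y^\ell,\bar z^\ell)$. Let $m_{ij}$ count the $\ell$ for which $\bar y_i^\ell$ and $\bar z_j^\ell$ are both nonzero, and set
\[h_{ij}=\theta\Big\|\sum_{\ell=1}^n\bar y_i^\ell(\bar z_j^\ell)^\top\Big\|_1-\theta^2m_{ij}-k^2,\qquad g_{ij}=(h_{ij})_+ .\]
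Since $h_{ij}\le g_{ij}$ and $e^{g_{ij}}-1\le e^{h_{ij}}$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:h}
\Loc(h)\le\frac1{N^2}\sum_{i,j}e^{h_{ij}}+\frac{24n\sqrt\alpha\ln k+2}d .
\end{equation}
With probability at least $1-2e^{-N}$, \eqref{eq:I} and \eqref{eq:h} hold for all members of the two families.

\emph{Sampling.} Given a sequence $(y^t,z^t)_{t\in[T]}$, draw the $n$ pairs $(\bar y^\ell,\bar z^\ell)$ from it independently and uniformly. By Jensen's inequality, \eqref{eq:I} and $|E_0|\le2dN$,
\[\E\Loc(h)\ge\theta n\Loc(c)-3\theta^2n\alpha^2-2k^2 .\]

For the right side of \eqref{eq:h}, write the norm in $h_{ij}$ as the maximum of $\sum_\ell(\bar y_i^\ell)^\top B\bar z_j^\ell$ over $B\in\{\pm1\}^{k\times k}$. The numbers $a_\ell=\theta(\bar y_i^\ell)^\top B\bar z_j^\ell$ lie in $\{0,\pm\theta\}$. They satisfy $\sum_\ell a_\ell^2=\theta^2m_{ij}$ and $\E a_\ell\le\theta c_{ij}$. Using $e^{a-a^2}\le1+a$ for $|a|\le1/2$, we get
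\[\E e^{h_{ij}}\le e^{-k^2}\sum_B\prod_{\ell=1}^n\E(1+a_\ell)\le(1+\theta c_{ij})^n\le1+e^{\theta n}c_{ij}.\]
The last step uses convexity in $c_{ij}\in[0,1]$.

\emph{Conclusion.} Take expectations in \eqref{eq:h} and divide by $\theta n$:
\[\Loc(c)\le\frac{e^{\theta n}}{\theta n}\Glob(c)+3\theta\alpha^2+\frac{2k^2+3}{\theta n}+\frac{24\sqrt\alpha\ln k}{\theta d}.\]
The last three terms are at most $\delta/4$, $\delta/4$ and $288\delta/1000$, by the choice of $\theta$, the choice of $n$, and \eqref{eq:d} respectively. Finally $1\le\theta n\le13k^2/\eta^3$, so the coefficient of $\Glob(c)$ is at most $\Lambda_0$.
\end{proof}

\section{Solving the Dense Model}

The payoffs in a model are nearly determined by the actions of a few sampled players. We state this for rectangular matrices, which are needed in the next section. The proof is in Appendix~\ref{app:misc}.

\begin{lemma}[Sampling]\label{lem:net}
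Let $M_{ij}\in[-\Lambda,\Lambda]^{k\times k'}$ for $i,j\in[N]$, where $\Lambda\ge1$ and $k'\ge2$. Let $0<\gamma\le1/2$. In time $N^{O(1)}(k')^{O(s)}$, where $s=O(\Lambda^2\gamma^{-2}\ln(k\Lambda/\gamma))$, one can deterministically construct a list of vectors in $(\R^k)^N$ with the following property. For every profile $x$ over $[k']$, some $u$ in the list satisfies
\[\frac1N\sum_i\big(\|(Mx)_i-u_i\|_\infty-\gamma\big)_+\le\gamma^2 .\]
In particular, $\|Mx-u\|\le2\gamma$.
\end{lemma}

\paragraph{Algorithm 1 (Solve and Test).} Start a learner with parameters $(\eta,1,2,\eta^2)$. Repeat the following steps with its current model $M$.
\begin{enumerate}
\item Construct the list of Lemma~\ref{lem:net} with $\gamma=\eta$.
\item Find a vector $u$ in the list, a profile $x$ and numbers $\xi_i\ge0$ such that every $x_i$ is a $4\eta$-response to $u_i$ and
\[\|(Mx)_i-u_i\|_\infty\le5\eta+\xi_i\quad\text{for all }i,\qquad\frac1N\sum_i\xi_i\le\eta^2 .\]
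For each fixed $u$ this is a linear program.
\item Let $S=\{i:\|((A-M)x)_i\|_\infty>4\eta\}$. If $|S|\le\eta N$, return $x$. Otherwise apply Lemma~\ref{lem:extract} to $x$ and $\lfloor\eta N\rfloor$ members of $S$, and give the resulting tests to the learner.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:a1}]
We first show that Step 2 succeeds. By Kakutani's theorem there is a profile $x^*$ in which every $x_i^*$ is a $0$-response to $(Mx^*)_i$. Let $u$ be the vector that Lemma~\ref{lem:net} provides for $x^*$. All but $\eta N$ players have $\|(Mx^*)_i-u_i\|_\infty\le2\eta$, and for them $x_i^*$ is a $4\eta$-response to $u_i$. Move every other player to a best response to $u_i$. By \eqref{eq:norms}, this changes each coordinate of $Mx^*$ by at most $4\eta$. The resulting profile is feasible for the linear program.

Suppose the algorithm returns $x$. All but $2\eta N$ players have $\xi_i\le\eta$ and $i\notin S$. For these players $\|(Ax)_i-u_i\|_\infty\le10\eta$, so $x_i$ is a $24\eta$-response to $(Ax)_i$. Thus $x$ is a rough equilibrium.

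If the algorithm does not return, its tests satisfy $|y|\le\eta$ and
\[\ip y{(A-M)z}>4\eta\lfloor\eta N\rfloor/N\ge2\eta^2,\]
so they form a counterexample. By Lemma~\ref{lem:learn} there are at most $4k^2/\eta^4$ iterations. The entries of $M$ are always multiples of $\eta^2$ in $[-2,2]$, so each linear program has polynomial size. The time bound follows from Lemma~\ref{lem:net} with $\Lambda=2$.
\end{proof}

\section{The Best Response Cascade}\label{sec:cascade}

At degree $O(\eta^{-2}\ln k)$, Lemma~\ref{lem:t2} with $\alpha=1$ controls the error of a model only on average. A constant fraction of the players may still be misled, which is too many to repair. We let these players adjust their strategies. A second model predicts the effect of their adjustments and misleads a smaller set of players, who adjust in turn, and so on. The tolerances used in successive rounds form a geometric series. We then look for a prediction that is consistent with the whole process.

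\paragraph{Notation.} For $r\ge0$ put
\[\alpha_r=16^{-r},\qquad\delta_r=\eta\alpha_r^{5/4}=\eta\,32^{-r},\qquad\tau_r=64\eta\,2^{-r},\qquad\rho_r=\sum_{\ell<r}\tau_\ell\le128\eta .\]
We keep $R+1$ learners. Learner $r\in\{0,\dots,R\}$ has parameters $(\alpha_r,\alpha_r,\Lambda_0,\delta_r)$ and holds a model $M^r$.

We also need a continuous response rule. For $w\in\R^k$ let $b_p=(1-(\max_qw_q-w_p)/\eta)_+$, and set
\[\sigma(w)_p=\max(0,b_1,\dots,b_p)-\max(0,b_1,\dots,b_{p-1}).\]
These entries are nonnegative and sum to $\max_pb_p=1$. The $p$th entry vanishes unless $b_p>0$, so $\sigma(w)$ is an $\eta$-response to $w$. Each $b_p$ is $(2/\eta)$-Lipschitz in $w$, which gives
\begin{equation}\label{eq:sigma}
\|\sigma(w)-\sigma(w')\|_1\le(4k/\eta)\|w-w'\|_\infty .
\end{equation}

\begin{definition}[Cascade]
Given $u\in(\R^k)^N$, set $v^0=w^0=u$ and $x^{-1}=0$. For $r=0,\dots,R$ let
\[x_i^r=\sigma(w_i^r),\qquad\Delta^r=x^r-x^{r-1},\qquad v^{r+1}=v^r+(A-M^r)\Delta^r .\]
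Obtain $w^{r+1}$ by clipping each coordinate of $w^r$ to the interval of radius $\rho_{r+1}$ around the corresponding coordinate of $v^{r+1}$. Finally define
\[S_r=\{i:\|((A-M^r)\Delta^r)_i\|_\infty>\tau_r\},\qquad\Phi(u)=\sum_{r=0}^RM^r\Delta^r .\]
\end{definition}

Here $v^r$ is the current estimate of the final payoffs. The players respond to $w^r$, a copy of $v^r$ that moves only when it has to. Summing the updates gives
\begin{equation}\label{eq:tele}
v^{R+1}=Ax^R+u-\Phi(u).
\end{equation}
By construction $\|w_i^r-v_i^r\|_\infty\le\rho_r$ for all $i$ and $r$. Therefore
\begin{equation}\label{eq:lazy}
i\notin S_r\quad\Longrightarrow\quad\|w_i^r-v_i^{r+1}\|_\infty\le\rho_{r+1}\quad\text{and}\quad w_i^{r+1}=w_i^r .
\end{equation}
In particular, for $r<R$ the support of $\Delta^{r+1}$ lies in $S_r$.

\begin{lemma}\label{lem:fix}
For any $\Lambda_0$-models $M^0,\dots,M^R$ held by the learners, a vector $u$ with $\|u-\Phi(u)\|\le\eta^2$ can be found deterministically in time $N^{O(1)}\exp(\exp(O(k^2/\eta^4)))$.
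\end{lemma}
\begin{proof}
Let $D=20\Lambda_0k/\eta$. We claim that $v^r$ and $w^r$ are $D^r$-Lipschitz functions of $u$ in the norm $\|\cdot\|$. This is clear for $r=0$. If it holds up to $r$, then by \eqref{eq:sigma} the vector $\Delta^r$ is $(8k/\eta)D^r$-Lipschitz into the norm $|\cdot|$. By \eqref{eq:norms}, $v^{r+1}$ has Lipschitz constant at most $(1+8k(\Lambda_0+2)/\eta)D^r$. Clipping is $1$-Lipschitz in each argument, so the constant for $w^{r+1}$ is larger by at most $D^r$. Both constants are at most $D^{r+1}$, proving the claim. Summing over $r$ shows that $\Phi$ is $\Gamma$-Lipschitz with $\Gamma=D^{R+1}$.

Every coordinate of $\Phi(u)$ is at most $\Lambda'=2\Lambda_0(R+1)$ in absolute value. By Brouwer's theorem, $\Phi$ has a fixed point $u^*$. Define matrices with columns indexed by $[k]^{R+1}$ by
\[M'_{ij}(p;q_0,\dots,q_R)=M^0_{ij}(p,q_0)+\sum_{r=1}^R\big(M^r_{ij}(p,q_r)-M^r_{ij}(p,q_{r-1})\big).\]
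Their entries are bounded by $\Lambda'$. Let $x'_j=x_j^0\otimes\dots\otimes x_j^R$, using the profiles in the cascade of $u^*$. Then $M'x'=\Phi(u^*)=u^*$.

Apply Lemma~\ref{lem:net} to $M'$ with $\gamma=\eta^2/(4\Gamma)$. Some $u$ in the list has $\|u-u^*\|\le2\gamma$, and hence
\[\|u-\Phi(u)\|\le2\gamma(1+\Gamma)\le\eta^2.\]
We find such a vector by evaluating $\Phi$ on the whole list.

Since $\ln\Gamma=O(k^2/\eta^4)$, the parameter $s$ of Lemma~\ref{lem:net} is $\exp(O(k^2/\eta^4))$. Each round of the cascade is piecewise linear, and its rational coefficients have a common denominator of polynomial bit length. Exact evaluation therefore fits within the stated time.
\end{proof}

\paragraph{Algorithm 2 (Cascade).} Repeat the following steps.
\begin{enumerate}
\item Find $u$ by Lemma~\ref{lem:fix} and run its cascade.
\item If $|S_r|\le\alpha_{r+1}N$ for all $r\le R$, return $x^R$.
\item Otherwise take the least $r$ with $|S_r|>\alpha_{r+1}N$. Apply Lemma~\ref{lem:extract} to $M^r$, $\Delta^r$ and $\min(|S_r|,\lfloor\alpha_rN\rfloor)$ members of $S_r$. Give the resulting tests to learner $r$.
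\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:a2}]
Consider Step 3. The support of $\Delta^r$ has size at most $\alpha_rN$. This is trivial for $r=0$, and otherwise it follows from \eqref{eq:lazy} and the minimality of $r$. Hence $|y|,|z|\le\alpha_r$. Since $\alpha_rN\ge\eta N\ge1$, the chosen subset of $S_r$ has more than $\alpha_{r+1}N$ members. As $\|\Delta_j^r\|_1\le2$, Lemma~\ref{lem:extract} gives
\[\ip y{(A-M^r)z}>\tau_r\alpha_{r+1}/2=2\delta_r .\]
So the tests form a counterexample. By Lemma~\ref{lem:learn}, the algorithm stops within $\sum_r\lceil\Lambda_0^2k^2/\delta_r^2\rceil=\exp(O(k^2/\eta^3))$ iterations.

When it stops, $|S_R|\le\eta N$. Also, at most $\eta N$ players have $\|(u-\Phi(u))_i\|_\infty>\eta$. For any player in neither set, \eqref{eq:tele} and \eqref{eq:lazy} give $\|w_i^R-(Ax^R)_i\|_\infty\le129\eta$. Her strategy $x_i^R$ is an $\eta$-response to $w_i^R$, and so it is a $259\eta$-response to $(Ax^R)_i$. Thus $x^R$ is a rough equilibrium.
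\end{proof}

\appendix

\section{Optimality of the Time and the Degree}\label{app:opt}

\paragraph{Running Time.} The standard population construction (see \cite{AS,GK}) embeds a two-player game in a random graph.

\begin{proposition}
Let $\epsilon\le1$ and $C\epsilon^{-2}\ln k\le d\le N$, with $C$ a large constant. From a $k\times k$ two-player game with payoffs in $[0,1]$, one can construct a $1$-smooth game on $G$ such that, with probability at least $1-e^{-N}$, each of its $\epsilon$-Nash equilibria yields a $27\epsilon$-Nash equilibrium of the two-player game.
\end{proposition}
\begin{proof}
Let $B_1,B_2$ be the two payoff matrices, each with its owner's actions as rows. Split the players into fixed sets $V_1,V_2$ of size at least $N/3$. For an edge from $i\in V_a$ to $j\in V_{3-a}$, set $f_{ij}=B_a/d$. All other payoffs are zero. Let $\bar x_a$ be the average strategy on $V_a$. For fixed $x$ and $i\in V_a$, the mean of $U_i(x)$ over $G$ is $\bar U_i(x)=(|V_{3-a}|/N)B_a\bar x_{3-a}$.

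For a fixed test $y$ and pure profile $x$, Bernstein's inequality shows that $\ip y{U(x)-\bar U(x)}>\epsilon$ has probability $\exp(-\Omega(\epsilon^2dN))$. There are $((2k+1)k)^N$ such pairs. So with probability at least $1-e^{-N}$ we have $\|U(x)-\bar U(x)\|\le\epsilon$ for all pure $x$, and by convexity for all $x$.

At an $\epsilon$-Nash equilibrium, the regret of $x_i$ against $\bar U_i(x)$ thus averages at most $3\epsilon$ over all players, and at most $9\epsilon$ over $V_a$. The latter average is $|V_{3-a}|/N\ge1/3$ times the regret of $\bar x_a$ against $\bar x_{3-a}$ in the two-player game.
\end{proof}

We may take $N=\mathrm{poly}(k/\epsilon)$, and at $d=N$ the reduction is deterministic. Two-player lower bounds therefore apply to Part 1. Fix any $c>0$. Under ETH for PPAD, Rubinstein \cite{Rub16} rules out time $k^{(\ln k)^{1-c}}$ for a small constant $\epsilon$. Under ETH for PPAD and PCP for PPAD, Golowich \cite[Theorem~1.1]{Gol} rules out time $k^{(\epsilon^{-2}\ln k)^{1-c}}$ whenever $\epsilon(k)$ is slowly decreasing in his sense and is both $o(1)$ and $\omega(k^{-1/2})$. In both ranges, the exponent of $k$ in Part 1 with $L=1$ is $O(\epsilon^{-2}\ln k)$.

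\paragraph{Degree.} The next result concerns existence and is unconditional. It uses random zero-sum payoffs, in the spirit of the examples in \cite{AS}.

\begin{proposition}
There are absolute constants $c,C_2>0$ such that the following holds whenever $k,\kappa,d\ge C_2$ and $d\le\min(N,c\kappa^2\ln k)$. With probability at least $0.9$, some $L$-smooth game on $G$ has no pure $\epsilon$-Nash equilibrium.
\end{proposition}
\begin{proof}
A given vertex has degree outside $[d/2,2d]$ with probability $e^{-\Omega(d)}$, and its expected number of heavy neighbors is $de^{-\Omega(d)}$. By Markov's inequality, with probability at least $0.9$, at least half of the vertices have degree at least $d/4$ in $E_0$. Fix such a graph and call these vertices \emph{typical}.

For $(i,j)\in E_0$ with $i<j$, fill $F_{ij}$ with independent random signs and put $F_{ji}=-F_{ij}^\top$. Let $f_{ij}=(L/d)F_{ij}$ on $E_0$, and let the other payoffs be zero. Fix a pure profile with actions $a_1,\dots,a_N$. The variables
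\[X_{ip}=\frac1d\sum_{j:(i,j)\in E_0}F_{ij}(p,a_j),\qquad p\ne a_i,\]
use disjoint sets of signs, so they are independent. Let $Y_i=\max_{p\ne a_i}X_{ip}$. The players' payoffs sum to zero. Hence the profile can be an $\epsilon$-equilibrium only if $\sum_iY_i\le N/\kappa$.

Put $\mu=c_1\min(1,\sqrt{(\ln k)/d})$ and $\lambda=10(\ln k)/\mu$, where $c_1$ is a small constant. A sum of $m$ random signs is at least $t\in[0,m/2]$ with probability $\Omega(e^{-O(t^2/m)})$. So for large $k$, every typical $i$ has $\Pr[X_{ip}\ge\mu]\ge k^{-1/2}$. For every $i$ we have $\E e^{-\lambda X_{ip}}\le e^{\lambda^2/d}=e^{O(\ln^2k)}$. If $Y_i<b$, then all $k-1$ variables $X_{ip}$ are below $b$, and $Y_i$ is at least the first of them. Therefore
\[\E e^{-\lambda Y_i}\le e^{-\lambda b}+e^{O(\ln^2k)}\Pr[X_{ip}<b]^{k-2}.\]
For large $k$, taking $b=0$ bounds this by $2$ for every $i$, and taking $b=\mu$ bounds it by $2k^{-10}$ for typical $i$.

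For suitable $c$ and $C_2$, the hypotheses give $1/\kappa\le\mu/10$, so $e^{\lambda/\kappa}\le k$. Hence
\[\Pr\Big[\sum_iY_i\le N/\kappa\Big]\le k^N2^Nk^{-5N}.\]
The sum of this bound over all $k^N$ pure profiles is less than $1$.
\end{proof}

\section{Repair Lemmas}

We first record two properties of the graph.

\begin{lemma}\label{lem:sparse}
With probability at least $1-e^{-N}-N^{-\eta d}$, at most $\eta N$ vertices are heavy, and every nonempty set $S$ of at most $8\eta N$ vertices spans fewer than $32\eta d|S|$ undirected edges.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:count} to the $2^N$ matrices $g_{ij}=\frac12\mathbf 1[i\in S]$. If $S$ is the set of heavy vertices and $a=|S|/N$, we get $a\le(\sqrt e-1)a+2(\ln2+1)/d$. Thus $a\le10/d\le\eta$.

For the second property, fix $1\le s\le8\eta N$ and put $\zeta=es/(64\eta N)<1/e$. A given set of size $s$ spans at most $s^2d/(2N)$ edges in expectation. By the Chernoff bound, it spans at least $32\eta ds$ edges with probability at most $\zeta^{32\eta ds}$. By \eqref{eq:d}, the number of sets of size $s$ is at most
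\[(eN/s)^s=\big(e^2/(64\eta\zeta)\big)^s\le\zeta^{-16\eta ds}.\]
So size $s$ contributes at most $\zeta^{16\eta ds}$ to the failure probability. The function $s\ln(1/\zeta)$ increases with $s$ while $\zeta<1/e$. At $s=1$ it is at least $\ln(\eta N)\ge\frac12\ln N$. Each size therefore contributes at most $N^{-8\eta d}$, and the total is at most $N^{-\eta d}$.
\end{proof}

Next we pass to a pure profile.

\begin{lemma}\label{lem:pure}
Let $d\ge32\eta^{-2}\ln(2k/\eta)$. Given a profile $x$, one can find in deterministic polynomial time a pure profile $x'$ such that each $x'_j$ is an action in the support of $x_j$, and $\|(Ax'-Ax)_i\|_\infty\le\eta$ for all but $\eta N$ players.
\end{lemma}
\begin{proof}
Draw each $x'_j$ independently from $x_j$. Let $Z_{ijp}=(F_{ij}(x'_j-x_j))_p\in[-2,2]$, and set
\[\Psi=\sum_{i\in[N]}\ \sum_{p\in[k]}\ \sum_{b=\pm1}\ \prod_{j:(i,j)\in E_0}\Big(1+\frac{b\eta}{16}Z_{ijp}\Big).\]
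Every product is positive and has mean $1$. It is easy to compute the conditional mean of $\Psi$ given some of the $x'_j$, since each remaining factor has mean $1$. The method of conditional expectations thus finds an outcome with $\Psi\le2kN$.

If $\|(Ax'-Ax)_i\|_\infty>\eta$, then $b\sum_jZ_{ijp}>\eta d$ for some $p$ and $b$. Using $1+a\ge e^{a-a^2}$ and the degree bound $2d$, the corresponding product is at least
\[\exp\big(\eta^2d/16-2d(\eta/8)^2\big)=\exp(\eta^2d/32)\ge2k/\eta.\]
So there are at most $\eta N$ such players.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Assume the conclusions of Lemma~\ref{lem:sparse}, and let $x$ be a rough equilibrium. If $d\ge32\eta^{-2}\ln(2k/\eta)$, replace $x$ by the pure profile of Lemma~\ref{lem:pure}. In either case, $x_i$ is now a $302\eta$-response to $(Ax)_i$ for all but $3\eta N$ players. Let $B$ consist of these exceptions and the heavy players, so that $|B|\le4\eta N$.

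Start with $W=B$. As long as some vertex outside $W$ has at least $64\eta d$ neighbors in $W$, add it to $W$. If $B$ is empty, nothing is added. Otherwise fewer than $|B|$ vertices are added, because after $|B|$ additions we would have $2|B|$ vertices spanning at least $64\eta d|B|$ edges, contrary to Lemma~\ref{lem:sparse}. Hence $|W|\le8\eta N$.

By the same lemma, every nonempty subset of $W$ contains a vertex with fewer than $64\eta d$ neighbors in that subset. Removing such vertices one at a time orders $W$ so that each vertex has fewer than $64\eta d$ later neighbors. In this order, move each player of $W$ to a pure best response to the current profile in the original game. Call the final profile $\hat x$.

A change by one neighbor moves each coordinate of $U_i/L$ by at most $2/d$. After a player of $W$ responds, her vector $U_i/L$ therefore moves by at most $128\eta$. She ends with a $256\eta L$-response to $U_i(\hat x)$.

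A player $i\notin W$ is not heavy and has fewer than $64\eta d$ neighbors in $W$. These include all her heavy neighbors and all her neighbors who moved. Thus $\|U_i(\hat x)/L-(Ax)_i\|_\infty\le128\eta$, and she ends with a $558\eta L$-response to $U_i(\hat x)$. Since $558\eta L\le\epsilon$, the profile $\hat x$ is an $\epsilon$-well-supported equilibrium. It is pure whenever $x$ is pure.
\end{proof}

\section{Miscellaneous}\label{app:misc}

We use the Chernoff bound for expander walks \cite{Gil,Hea}, applied to any explicit family of constant-degree expanders.

\begin{fact}\label{fact:walk}
There are absolute constants $D_0,c_0>0$ such that, for every $N$, one can construct in polynomial time a $D_0$-regular multigraph on $[N]$ with the following property. For every $\varphi:[N]\to[-1,1]$ and $a>0$, a random walk $j_1,\dots,j_s$ with a uniform starting vertex satisfies
\[\Pr\Big[\Big|\frac1s\sum_{\ell=1}^s\varphi(j_\ell)-\frac1N\sum_{j=1}^N\varphi(j)\Big|>a\Big]\le2e^{-c_0a^2s}.\]
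\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For every walk $j_1,\dots,j_s$ in this multigraph and all $q_1,\dots,q_s\in[k']$, list the vector $u$ given by $u_i=\frac1s\sum_\ell M_{ij_\ell}e_{q_\ell}$. The list has at most $N(D_0k')^s$ members.

Given $x$, choose the walk at random, and then draw each $q_\ell$ independently from $x_{j_\ell}$. Fix a coordinate $(i,p)$. Apply Fact~\ref{fact:walk} to $\varphi(j)=(M_{ij}x_j)_p/\Lambda$, and apply Hoeffding's inequality to the draws $q_\ell$ given the walk. Together they show that this coordinate of $u-Mx$ exceeds $\gamma$ in absolute value with probability at most $4\exp(-\Omega(\gamma^2s/\Lambda^2))$. It never exceeds $2\Lambda$ in absolute value. Therefore, for every $i$,
\[\E\big(\|(Mx)_i-u_i\|_\infty-\gamma\big)_+\le8k\Lambda\exp(-\Omega(\gamma^2s/\Lambda^2)).\]
This is at most $\gamma^2$ for a suitable $s=O(\Lambda^2\gamma^{-2}\ln(k\Lambda/\gamma))$. Averaging over $i$ shows that some member of the list has the required property.
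\end{proof}

\end{document}
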